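# Classical Solutions of the Master Equation with Jump Diffusion: Hölder Data, Infinite Activity and Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang proved short-time classical well-posedness of a quasilinear master equation with jumps, for finite jump intensity and data with Lipschitz second derivatives. We allow infinite intensity, with jump sizes controlled in $L^2\cap L^4$, and prove short-time well-posedness in two cases. In the first, the data are $C^2$ with bounded derivatives and the noise may degenerate. In the second, the diffusion is uniformly elliptic and the data are bounded, $C^1$ in the law and in the unknowns, and only Hölder continuous in the space variables. Any positive Hölder exponent suffices, while exponent zero can fail on every horizon. In both cases we remove the restriction on the horizon for separated Lasry–Lions monotone games in which the noise coefficients depend only on time and state and a bounded control acts through a bounded volatility.

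## 1. Introduction

We study classical solutions, on $[0,T]\times\mathbb R^d\times\mathcal P_2(\mathbb R^d)$, of the master equation

$$
\begin{aligned}
&\partial_tV+\mathcal L[t,\mu,V]\,V(t,\cdot,\mu)(x)+f(t,x,\mu,V,\sigma^\top\partial_xV)\\
&\qquad+\int_{\mathbb R^d}\mathcal L[t,\mu,V]\,\frac{\delta V}{\delta\mu}(t,x,\mu,\cdot)(v)\,\mu(dv)=0,\qquad V(T,x,\mu)=g(x,\mu).
\end{aligned}\tag{1}
$$

Here $\mathcal L[t,\mu,V]$ stands for $\mathcal L[t,\mu,V(t,\cdot,\mu)]$, where

$$
\mathcal L[t,\mu,u]\phi(x)=b\cdot D\phi+\tfrac12\sigma\sigma^\top\!:D^2\phi+\int_E\big(\phi(x+h(\theta))-\phi(x)-h(\theta)\cdot D\phi(x)\big)\nu(d\theta).
$$

The coefficients $\sigma,h$ are evaluated at $(t,x,\mu,u(x))$, and $b$ at $(t,x,\mu,u(x),\sigma^\top Du(x))$.

Such equations come from the mean-field games of Lasry and Lions [13] and Huang, Malhamé and Caines [10]. For Brownian noise and smooth data, classical solutions were constructed in [3, 6]. Mou, Zhang and Zhou [17] recently obtained a general short-time theory for Brownian noise and $C^2$ coefficients. For Hölder data and elliptic noise, Chaudru de Raynal and Frikha [7] solved the *linear* Kolmogorov equation on the Wasserstein space, in which the dynamics do not depend on $V$.

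With jumps, Li [14] treated decoupled forward-backward systems. Jakobsen and Rutkowski [11] solved the monotone master equation globally for constant-coefficient Lévy operators of order greater than one. Bensoussan, Huang, Tang and Yam [2] studied mean-field type control, and Feng and Garry [9] solved monotone McKean–Vlasov forward-backward SDEs (FBSDEs) with infinite activity. The closest work is that of Liu and Zhang [15]. Their main theorem solves (1) when $T$ is small, $\nu(E)<\infty$, and the data have Lipschitz second derivatives.

We prove the following, for $\sigma$-finite $\nu$ and jump sizes controlled in $L^2(\nu)\cap L^4(\nu)$.

* **Short horizon (Theorem 1).** Equation (1) has a unique classical solution in two cases. In Case I the data are $C^2$ with bounded derivatives, and no ellipticity is assumed. This covers the setting of [15] (Remark 1). In Case II, $\sigma\sigma^\top$ is uniformly elliptic, and the data are bounded, $C^1$ in the law and the unknowns, and $C^\alpha$ in $x$ and $v$ for some $\alpha>0$. They need not have any derivative in $x$, or any Lions derivative. In both cases $\sigma$ and $h$ may depend on $\mu$ and $V$.
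* **Arbitrary horizon (Theorem 2).** In both cases $T$ is arbitrary for the monotone games of Assumption 3. There $\sigma$ is bounded, $\sigma$ and $h$ do not depend on $(\mu,V)$, and the Hamiltonian is a convex Lipschitz function of $\sigma^\top\partial_xV$.
* **Sharpness (Theorem 3).** With $\alpha=0$ there may be no classical solution for any $T>0$.

Without jumps, Case I of Theorem 1 is essentially known from [17]. The main contributions are Case II and Theorems 2 and 3. Unlike [11], Theorem 2 allows state-dependent noise, and either complete degeneracy or Hölder data. It does not contain [11], which needs no moments and allows a drift control when $\sigma=0$. We do not treat common noise or quadratic Hamiltonians.

As in [3], we work in the dual of a space of test functions. The observation that elliptic noise can exploit Hölder continuity of the linear derivative is taken from [7]. Instead of differentiating the coupled system twice, we write its increments exactly as linear functions of the increment of the law, as in Carathéodory's definition of the derivative. The derivatives in $v$ then fall only on a finite-dimensional transition kernel. A time weight absorbs the resulting singularity.

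Section 2 collects preliminaries. Section 3 solves the equations with a frozen flow of measures, and Section 4 studies their dependence on that flow. Section 5 constructs the derivatives of the decoupling field. Section 6 states and proves the three theorems.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|_a$ for the norm of the Hölder space $C_b^a(\mathbb R^d)$, so that $\|\cdot\|_0$ is the supremum norm. The space $\mathcal C^2$ consists of the $C^2$ functions with bounded first and second derivatives.

The space $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ carries the distance $W_2$. We put $\langle\mu,\phi\rangle=\int\phi\,d\mu$, $M_2(\mu)=\langle\mu,|\cdot|^2\rangle^{1/2}$ and $\mathcal M=C([0,T];\mathcal P_2)$. The Dirac mass $\delta_0$ is also regarded as a constant element of $\mathcal M$. Continuity always means joint sequential continuity.

### 2.2 Derivatives with respect to probability measures

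A linear derivative of $U:\mathcal P_2\to\mathbb R$ is a continuous function $\frac{\delta U}{\delta\mu}(\mu,v)$, of linear growth in $v$ locally uniformly in $\mu$, such that

$$
U(\mu')-U(\mu)=\int_0^1\Big\langle\mu'-\mu,\frac{\delta U}{\delta\mu}\big(\mu+\lambda(\mu'-\mu),\cdot\big)\Big\rangle d\lambda. \tag{2}
$$

It is unique up to a function of $\mu$. If $\partial_v\frac{\delta U}{\delta\mu}$ is bounded and continuous, it is the Lions derivative of $U$ [4, Proposition 5.48].

### 2.3 Jump diffusions and their flows of measures

Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $E$. Let $W$ be a $d$-dimensional Brownian motion and $\tilde N$ an independent compensated Poisson random measure with intensity $dt\,\nu(d\theta)$. Kunita's inequality [1, Theorem 4.4.23] states that, for predictable $U$ and $p\ge2$,

$$
\mathbb E\sup_{s\le T}\Big|\int_0^s\!\!\int_EU\,d\tilde N\Big|^p\le C_p\,\mathbb E\Big[\Big(\int_0^T\|U_r\|_{L^2(\nu)}^2dr\Big)^{p/2}+\int_0^T\|U_r\|^p_{L^p(\nu)}dr\Big].
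$$

Set $\mathbb K=\mathbb R^d\times\mathbb R^{d\times d}\times(L^2\cap L^4)(\nu;\mathbb R^d)$. For $k=(k^b,k^\sigma,k^h)\in\mathbb K$, let $\mathcal G_k$ be the operator $\mathcal L$ with $(b,\sigma,h)$ replaced by $k$. Then

$$
|\mathcal G_k\phi|\le|k|\,\|D\phi\|_0+C|k|^2\|D^2\phi\|_0 .
$$

Moreover, $\mathcal G_k\phi(x)$ is continuous in $(k,x,\phi)$ when $\phi$ converges in $C^2_{\rm loc}$ with uniformly bounded first and second derivatives.

Let $k:[0,T)\times\mathbb R^d\times\mathcal P_2\to\mathbb K$ be continuous, with

$$
|k(r,x,\mu)|\le K\big(1+|x|+M_2(\mu)\big). \tag{3}
$$

A *$k$-flow from $(t,\mu)$* is an $n\in\mathcal M$, equal to $\mu$ on $[0,t]$, such that

$$
\langle n_s,\phi\rangle=\langle\mu,\phi\rangle+\int_t^s\langle n_r,\mathcal G_{k(r,\cdot,n_r)}\phi\rangle\,dr,\qquad s\ge t,\ \phi\in\mathcal C^2. \tag{4}
$$

**Lemma 1.**

(a) *A $k$-flow from $(t,\mu)$ exists. It can be chosen in a compact subset of $\mathcal M$ that depends only on $K$, $T$ and a compact set containing $\mu$.*

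(b) *Suppose that $(t_j,\mu_j)\to(t,\mu)$ and that $k_j\to k$ uniformly on compact sets, with a common $K$. Then every limit in $\mathcal M$ of $k_j$-flows from $(t_j,\mu_j)$ is a $k$-flow from $(t,\mu)$.*

(c) *Let $\psi$ be continuous with linear growth on $[t,s]\times\mathbb R^d$, and $C^{1,2}$ for $r<s$. Suppose that $D\psi$, $D^2\psi$ and $\partial_r\psi/(1+|x|^2)$ are bounded on $\{r\le s'\}$ for each $s'<s$. Then every $k$-flow from $(t,\mu)$ satisfies*

$$
\langle n_s,\psi(s)\rangle=\langle\mu,\psi(t)\rangle+\int_t^s\langle n_r,(\partial_r+\mathcal G_k)\psi\rangle\,dr, \tag{5}
$$

*where the integral may be improper at $s$.*

(d) *Suppose that $k=k(r,x)$, and that for all $s$ and all $\phi\in C_b^\infty$ the problem $(\partial_r+\mathcal G_k)\psi=0$, $\psi(s)=\phi$ has a solution as in (c). Then the $k$-flow is unique. It has the form $\mu P_{t,s}$ for Markov kernels satisfying the Chapman–Kolmogorov equation, and $\psi(t)=P_{t,s}\phi$. Among such coefficients, the flow is continuous in $(t,\mu,k)$ for the convergence in (b).*

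*Proof.* Let $X^j$ be the Euler scheme with step $1/j$, started at time $t$ from an independent $\xi\sim\mu$. Time, state and law are frozen at the left grid points. Kunita's inequality and Gronwall's lemma give, uniformly in $j$,

$$
\mathbb E|X_s^j|^2\le C,\qquad \mathbb E\big[|X^j_s|^4\,\big|\,\xi\big]\le C(1+|\xi|^4),\qquad \mathbb E|X^j_s-X^j_r|^2\le C|s-r|.
$$

Hence

$$
\mathbb E\big[|X^j_s|^21_{|X_s^j|>R}\big]\le C\,\mathbb E\big[(1+|\xi|^2)\wedge R^{-2}(1+|\xi|^4)\big].
$$

The right side tends to $0$ as $R\to\infty$, uniformly for $\mu$ in a compact set. By Arzelà–Ascoli, the flows of laws lie in a compact set as described in (a).

Along a subsequence converging to some $n$, the joint law of $X_r^j$ and its frozen value converges in $W_2$ to the diagonal lift of $n_r$. Since $\mathcal G_k\phi$ is continuous with quadratic growth, Itô's formula passes to the limit and gives (4). The same passage to the limit proves (b).

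For (c), the map $(r,r')\mapsto\langle n_r,\psi(r')\rangle$ has continuous partial derivatives for $r,r'<s$. Differentiate along the diagonal, integrate up to $s'$, and let $s'\uparrow s$.

In (d), formula (5) gives $\langle n_s,\phi\rangle=\langle\mu,\psi(t)\rangle$. This proves uniqueness and the representation, and uniqueness gives the Chapman–Kolmogorov equation. Continuity follows from (a), (b) and uniqueness. ∎

### 2.4 Mean-field games with jumps

Consider a player whose state follows

$$
dX_s=\big(b_0(s,X_s)+\sigma(s,X_s)a_s\big)ds+\sigma(s,X_s)dW_s+\int_Eh(s,X_{s-},\theta)\tilde N(ds,d\theta).
$$

Given the population flow $m$, the player maximizes the expectation of $g(X_T,m_T)+\int_t^T(F(s,X_s,m_s)-c(s,X_s,a_s))\,ds$. Put $H(t,x,z)=\sup_a\{a\cdot z-c(t,x,a)\}$. The master equation of this game is (1) with

$$
b=b_0+\sigma\,\partial_zH,\qquad f=H-z\cdot\partial_zH+F. \tag{6}
$$

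This structure is used only in Section 6.2.

## 3. The well-posedness of the frozen equations

### 3.1 Assumptions

Fix $L\ge1$ and a measurable $\ell:E\to(0,\infty)$ with $\int(\ell^2+\ell^4)\,d\nu\le L$. The symbol $\Sigma(t,x,\mu,y,z)$ denotes any of

$$
b,\quad \sigma,\quad f,\quad g,\quad h(\cdot,\theta)/\ell(\theta)\ \ (\theta\in E).
$$

As in (1), $\sigma$ and $h$ do not depend on $z$, and $g=g(x,\mu)$. All functions are measurable in $\theta$.

**Assumption 1.** Each $\Sigma$ is continuous and has continuous derivatives $\partial_y\Sigma$, $\partial_z\Sigma$, $\frac{\delta\Sigma}{\delta\mu}$, with $|\partial_y\Sigma|+|\partial_z\Sigma|\le L$.

**Assumption 2.** One of the following holds.

*Case I.* The first and second derivatives of $\Sigma$ in $(x,y,z)$, and those of $\frac{\delta\Sigma}{\delta\mu}$ in $v$, exist, are continuous in all variables, and are bounded by $L$. The map $t\mapsto h(t,0,\delta_0,0,\cdot)$ is continuous into $L^2(\nu)\cap L^4(\nu)$.

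*Case II.* For some $\alpha\in(0,1)$ and all values of the arguments,

$$
\sigma\sigma^\top\ge L^{-1}I,\qquad\|\Sigma(t,\cdot,\mu,y,z)\|_\alpha\le L,\qquad\Big\|\frac{\delta\Sigma}{\delta\mu}(t,x,\mu,y,z,\cdot)\Big\|_\alpha\le L .
$$

**Remark 1.** The setting of [15] falls under Case I. There $\nu$ is finite, and the derivatives of $h$ are bounded by a function $L(\theta)$ with an exponential moment. Take $\ell=1+L(\cdot)$ and replace $b$ by $b+\int h\,d\nu$. The Lipschitz Lions derivatives assumed there yield linear derivatives [4, Proposition 5.51].

We make two points explicit that are tacit in [15]. One is continuity in $t$, without which $V$ need not be $C^1$ in time. The other is the growth class for uniqueness (Definition 1). Infinite activity is mentioned without proof in [15, Remark 2], under the stronger condition $|h|\le L(1\wedge|\theta|)$.

To treat both cases together, define a test space $\mathcal T$, a seminorm and an exponent:

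$$
\begin{array}{llll}
\text{Case I:}&\mathcal T=\mathcal C^2,&[\phi]=\|D\phi\|_0+\|D^2\phi\|_0,&\gamma=0;\\[2pt]
\text{Case II:}&\mathcal T=C_b^\alpha,&[\phi]=\|\phi\|_\alpha,&\gamma=1-\alpha/4.
\end{array}
$$

We say that $\phi_j\to\phi$ in $\mathcal T$ if $\sup_j[\phi_j]<\infty$ and $\phi_j\to\phi$ locally uniformly, together with two derivatives in Case I. For a linear functional $\rho$ on $\mathcal T$, put $\|\rho\|_*=\sup_{[\phi]\le1}|\rho(\phi)|$.

The distance $\|\mu-\mu'\|_*$ is at most $W_2(\mu,\mu')$ in Case I and at most $W_2(\mu,\mu')^\alpha$ in Case II. By (2), every $\Sigma$ is Lipschitz for this distance.

A function $\psi$ on $[t,s]\times\mathbb R^d$ is *regular* if it is continuous, is $C^{1,2}$ for $r<s$, and satisfies the following.

* In Case I, $D\psi$ and $D^2\psi$ are bounded.
* In Case II, $\psi$ and $(s-r)^\kappa D^2\psi$ are bounded for some $\kappa\in[0,1)$. By interpolation, so is $(s-r)^{\kappa/2}D\psi$.

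Write $k[t,\mu,u](x)$ for the triple $(b,\sigma,h)$ appearing in $\mathcal L[t,\mu,u]$, and define $f[t,\mu,u]$ in the same way. For $m\in\mathcal M$, the *frozen equation* is

$$
\partial_tu+\mathcal L[t,m_t,u(t)]u(t)+f[t,m_t,u(t)]=0,\qquad u(T)=g(\cdot,m_T). \tag{7}
$$

Until Section 6.2, the constants $T_0\in(0,1]$ and $C$ depend only on $d$ and $L$, and in Case II also on $\alpha,\ell,\nu$. **In Case I, the conditions $t<T$ and $t<s$ in Sections 3–5 may be replaced by $t\le T$ and $t\le s$.**

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is $T_0$ such that the following holds for $T\le T_0$ and $m\in\mathcal M$.*

(i) *Equation (7) has a regular solution $u^m$, and it is the only regular solution on each interval $[t,T]$. The coefficient $k^m(r,x)=k[r,m_r,u^m(r)](x)$ satisfies (3) for some $K$. We put $\mathcal L^m_r=\mathcal G_{k^m(r,\cdot)}$.*

(ii) *For $s\le T$ and $\phi\in\mathcal T$, the problem $(\partial_t+\mathcal L_t^m)\psi=0$, $\psi(s)=\phi$ has a regular solution $\psi(t)=P^m_{t,s}\phi$, and*

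$$
[\psi(t)]+(s-t)^{\gamma/2}\|D\psi(t)\|_0+(s-t)^\gamma\|D^2\psi(t)\|_0\le C[\phi]. \tag{8}
$$

*The function $u^m$ satisfies the same bound with $s=T$ and right side $C$.*

(iii) *The function $u^m(t,x)$ is continuous in $(m,t,x)$, and so are its first two space derivatives for $t<T$. The function $P^m_{t,s}\phi(x)$ and its first two space derivatives are continuous in $(m,t,s,\phi,x)$ for $t<s$.*

By Lemma 1(d), the $P^m_{t,s}$ are Markov kernels and $\mu P^m_{t,\cdot}$ is the unique $k^m$-flow from $(t,\mu)$.

### 3.2 The degenerate case

We follow the usual FBSDE method [8, 18]. On the filtration generated by $W$ and $\tilde N$, consider the following system for $\Theta=(X,Y,Z)$:

$$
\begin{aligned}
X_s&=x_0+\int_0^s\mathsf b_r(\Theta_r)dr+\int_0^s\mathsf s_r(X_r,Y_r)dW_r+\int_0^s\!\!\int_E\mathsf h_r(X_{r-},Y_{r-},\theta)\,d\tilde N,\\
Y_s&=\mathsf g(X_T)+\int_s^T\mathsf f_r(\Theta_r)dr-\int_s^TZ_r\cdot dW_r-\int_s^T\!\!\int_EU_r(\theta)\,d\tilde N.
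\end{aligned}\tag{9}
$$

The coefficients are predictable, and $\mathsf g$ is $\mathcal F_T$-measurable. They are Lipschitz with constant $C$, or $C\ell(\theta)$ for $\mathsf h$. For $p\in\{2,4\}$, set

$$
\|\Theta\|_{\mathcal S^p}^p=\mathbb E\Big[\sup_s|X_s|^p+\sup_s|Y_s|^p+\Big(\int_0^T|Z|^2dr\Big)^{p/2}\Big],
$$

$$
I_p^p=|x_0|^p+\mathbb E\Big[|\mathsf g(0)|^p+\Big(\int_0^T(|\mathsf b(0)|+|\mathsf f(0)|)dr\Big)^p+\int_0^T\big(|\mathsf s(0)|^p+\|\mathsf h(0)\|_{L^2\cap L^p}^p\big)dr\Big].
$$

**Lemma 2.** *Suppose that $I_p<\infty$ and that $T$ is small in terms of $d$, $L$ and the Lipschitz constants. Then (9) has a unique solution, and $\|\Theta\|_{\mathcal S^p}\le CI_p$.*

*Proof.* Given $\Theta$, define $X^+$ as the right side of the first equation. Define $(Y^+,Z^+)$ by martingale representation of $\mathsf g(X_T^+)+\int_0^T\mathsf f(\Theta)dr$.

For two inputs with difference $\Delta\Theta$, the Burkholder–Davis–Gundy and Kunita inequalities give $\|\Delta X^+\|_{\mathcal S^p}\le CT^{1/p}\|\Delta\Theta\|_{\mathcal S^p}$. The Doob and Burkholder–Davis–Gundy inequalities give

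$$
\|\Delta(Y^+,Z^+)\|_{\mathcal S^p}\le C\|\Delta X^+\|_{\mathcal S^p}+CT^{1/2}\|\Delta\Theta\|_{\mathcal S^p}.
$$

The map is therefore a $\frac12$-contraction for small $T$. It sends $0$ to an element of norm at most $CI_p$. ∎

The difference of the solutions of two systems solves a system of the same type. Its size $I_p$ is computed from the differences of the coefficients along one of the two solutions. Dominated convergence therefore gives the following principle.

> **(S)** Consider linear systems (9) whose multipliers obey the above bounds and converge in measure, and whose inhomogeneous terms converge in the norm $I_p$. Then the solutions converge in $\mathcal S^p$.

The measure here is $dr\,d\mathbb P$, or $dr\,d\mathbb P\,\ell^2d\nu$ for the jump coefficient.

*Proof of Proposition 1 in Case I.* In (9), take $x_0=x$ and $\mathsf g=g(\cdot,m_T)$. Take for the other coefficients $b,\sigma,h,f$ with measure argument $m_r$, multiplied by $1_{r>t}$. The solution $\Theta^{t,x,m}$ is continuous in $(t,x,m)$ with values in $\mathcal S^4$, by Lemma 2 applied to differences. Put

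$$
u^m(t,x)=Y_t^{t,x,m}=Y_0^{t,x,m},\qquad\psi(t,x)=\mathbb E\,\phi(X_s^{t,x,m}).
$$

*Space derivatives.* A difference quotient of $\Theta$ in $x$ solves a linear system whose multipliers are averages of first derivatives of the data. By (S), $\nabla\Theta$ exists in $\mathcal S^4$, is bounded by $C$, and is continuous in $(t,x,m)$.

A difference quotient of $\nabla\Theta$ solves a linear system of the same kind. Its inhomogeneous terms are averages of second derivatives of the data, applied to $\nabla\Theta$ and to a difference quotient of $\Theta$. By the Cauchy–Schwarz inequality, such bilinear terms are bounded from $\mathcal S^4\times\mathcal S^4$ to the norm $I_2$, because products of $Z$-components occur only in $b$ and $f$. By (S) and dominated convergence, $\nabla^2\Theta$ exists in $\mathcal S^2$, is bounded by $C$, and is continuous.

Since

$$
D^2\psi=\mathbb E\big[D^2\phi(X_s)(\nabla X_s,\nabla X_s)+D\phi(X_s)\cdot\nabla^2X_s\big],
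$$

and these processes have no fixed jump times, (8) and (iii) follow. Note that the required smallness of $T$ involves only the bounds on *first* derivatives of the data.

*The equations.* Write $u=u^m$. Uniqueness and Lipschitz dependence on the initial value give, as usual, $Y_r=u(r,X_r)$.

To identify $Z$, take a partition $(r_i)$ of $[t,T]$ with mesh $\varepsilon$. Apply Itô's formula to $u(r_{i+1},X_r)$ on $[r_i,r_{i+1}]$ and compare with the backward equation. The two martingale increments differ by an $\mathcal F_{r_i}$-measurable variable plus $\int_{r_i}^{r_{i+1}}\zeta_r\,dr$, where $|\zeta|\le C'(1+|X|^2+|Y|^2+|Z|)$. Take conditional variances, use the orthogonality of the Brownian and jump parts, and sum over $i$:

$$
\sum_i\mathbb E\int_{r_i}^{r_{i+1}}|Z_r-\sigma^\top Du(r_{i+1},X_r)|^2dr\le\varepsilon\,\mathbb E\int_t^T|\zeta_r|^2dr=O(\varepsilon).
$$

Thus $Z_r=\sigma^\top Du(r,X_r)$. So $X$ solves the SDE with coefficient $k^m$, which is locally Lipschitz with linear growth, and $X$ is Markov. Itô's formula now gives

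$$
u(t,x)-u(t+\varepsilon,x)=\mathbb E\int_t^{t+\varepsilon}\big(\mathcal L_r^mu(t+\varepsilon)+f[r,m_r,u(r)]\big)(X_r)\,dr.
$$

Hence $u$ has a continuous right derivative in time, so it is $C^1$ in time and solves (7). The identity $\psi(t,x)=\mathbb E\psi(t+\varepsilon,X_{t+\varepsilon})$ gives the equation for $\psi$ in the same way.

*Uniqueness.* Let $u'$ be another regular solution, and let $X'$ solve the SDE with coefficient $k[r,m_r,u'(r)]$. By Itô's formula, $(X',u'(\cdot,X'),\sigma^\top Du'(\cdot,X'))$ solves the same FBSDE. Hence $u'=u$. ∎

### 3.3 The elliptic case

Put $\beta=\alpha/2$, so that $\gamma=1-\beta/2$.

We use the following Schauder theorem [12, 16]. Let $a$ and $S$ be continuous and bounded in $C_b^\beta$ uniformly in time, with $a$ uniformly elliptic, and let $\phi\in C_b^{2+\beta}$. Then $\partial_t\psi+a:D^2\psi+S=0$, $\psi(s)=\phi$ has a unique bounded classical solution, and

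$$
\sup_t\|\psi(t)\|_{2+\beta}\le C\big(\|\phi\|_{2+\beta}+\sup_t\|S(t)\|_\beta\big). \tag{10}
$$

**Lemma 3.** *Let $k^0=(0,k^\sigma,k^h)$ be continuous on $[0,T]\times\mathbb R^d$, with*

$$
k^\sigma(k^\sigma)^\top\ge L^{-1}I,\qquad\|k^\sigma(t)\|_\beta\le K,\qquad\|k^h(t,\cdot,\theta)\|_\beta\le K\ell(\theta).
$$

*Then Lemma 1(d) applies to $k^0$, and its kernels $Q_{t,s}$ satisfy*

$$
\|Q_{t,s}\phi\|_j\le C(s-t)^{-(j-i)/2}\|\phi\|_i,\qquad0\le i<1,\quad i\le j\le2+\beta. \tag{11}
$$

*Suppose further that $\|\phi\|_\alpha\le M$, and that $S$ is continuous with $\|S(r)\|_\beta\le M(s-r)^{-\gamma}$ for $r<s$. Then*

$$
\psi(t)=Q_{t,s}\phi+\int_t^sQ_{t,r}S(r)\,dr
$$

*is a regular solution of $(\partial_t+\mathcal G_{k^0})\psi+S=0$, and*

$$
\begin{aligned}
&\|\psi(t)\|_\alpha+(s-t)^{\gamma-1/2}\|\psi(t)\|_{1+\beta}+(s-t)^\gamma\|\psi(t)\|_{2+\beta}\le CM,\\
&\|\psi(t)-\phi\|_\beta\le CM(s-t)^{1-\gamma}.
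\end{aligned}\tag{12}
$$

*Here $T$ need not be small, and $C$ also depends on $K$ and on an upper bound for $T$.*

*Proof.* Let $\mathcal J$ be the jump part of $\mathcal G_{k^0}$. The expression $\phi(x+e)-\phi(x)-e\cdot D\phi(x)$ has $C^\beta$ norm in $x$ at most $C|e|^2\|\phi\|_{2+\beta}$. Its derivative in $e$ is at most $|e|\,\|D^2\phi\|_0$. Hence the set $\{\ell\le\eta\}$ contributes at most

$$
C\|\phi\|_{2+\beta}\int_{\ell\le\eta}\ell^2d\nu
$$

to $\|\mathcal J\phi\|_\beta$. On $\{\ell>\eta\}$ we estimate the three terms separately and obtain $C\|\phi\|_{1+\beta}\int_{\ell>\eta}(1+\ell)\,d\nu$. By interpolation, for every $\varepsilon>0$,

$$
\|\mathcal J\phi\|_\beta\le\varepsilon\|\phi\|_{2+\beta}+C_\varepsilon\|\phi\|_0.
$$

Formula (5) bounds a solution by $\|\phi\|_0+T\sup_t\|S(t)\|_0$. So (10) holds a priori when $\lambda\mathcal J$ is added to the local operator, uniformly in $\lambda\in[0,1]$. The method of continuity gives solvability, with (10), for $\mathcal G_{k^0}$. By (5), the solution is given by Duhamel's formula.

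Let $\psi(t)=Q_{t,s}\phi$ with $\phi$ smooth, and put $R=\sup_t(s-t)^{1+\beta/2}\|\psi(t)\|_{2+\beta}$. Applying (10) to $(s-t)^{1+\beta/2}\psi$ and interpolating gives

$$
R\le C\sup_t(s-t)^{\beta/2}\|\psi(t)\|_\beta\le C\|\phi\|_0^{2/(2+\beta)}R^{\beta/(2+\beta)}.
$$

This is (11) for $(i,j)=(0,2+\beta)$, and mollification extends it to $\phi\in C_b$. The operator $Q_{t,s}$ is also bounded on $C_b$ and on $C_b^{2+\beta}$. Real interpolation gives the cases $j=i$ and $j=2+\beta$ of (11), and the interpolation inequality gives the rest.

In the second assertion, (11) gives $\|\psi(t)\|_\alpha\le CM$, because $\int_t^s(r-t)^{-\beta/2}(s-r)^{-\gamma}dr$ is a constant. With $t'=(t+s)/2$ we have

$$
\psi(t)=Q_{t,t'}\psi(t')+\int_t^{t'}Q_{t,r}S(r)\,dr.
$$

Use (11) for the first term and (10) for the second. This shows that $\psi$ is a classical solution and gives the $C^{2+\beta}$ bound. The $C^{1+\beta}$ bound follows by interpolation.

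Finally, mollifying $\phi$ at scale $\sqrt{s-t}$ in (4) gives $\|Q_{t,s}\phi-\phi\|_0\le CM(s-t)^{\alpha/2}$. Interpolation with the $C^\alpha$ bound gives $\|Q_{t,s}\phi-\phi\|_\beta\le CM(s-t)^{1-\gamma}$. The integral term obeys the same bound by (11). ∎

Set $\vartheta=(1+\gamma)/2<1$ and

$$
\omega_w(r)=\|w(r)\|_0+(T-r)^{1/2}\|Dw(r)\|_0.
$$

Suppose that $w(r)=Q_{r,T}G+\int_r^TQ_{r,q}S(q)\,dq$, with $G,S$ continuous and $\|S(q)\|_0\le(T-q)^{-\vartheta}\chi(q)$. Then (11) gives

$$
\begin{aligned}
\omega_w(r)&\le C\|G\|_0+C\int_r^T\Big(\frac{T-r}{q-r}\Big)^{1/2}(T-q)^{-\vartheta}\chi(q)\,dq\\
&\le C\|G\|_0+C(T-r)^{1-\vartheta}\sup_{q\ge r}\chi(q).
\end{aligned}\tag{13}
$$

*Proof of Proposition 1 in Case II.* Let $\mathcal B$ be the set of continuous functions $\bar u$ on $[0,T]\times\mathbb R^d$ with

$$
\|\bar u(t)\|_\beta\le3L+1,\qquad\|\bar u(t)\|_{1+\beta}\le(T-t)^{-\gamma/2}.
$$

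It is complete for the distance $\sup_r\omega_{\bar u'-\bar u}(r)$.

*An invariant set.* For $\bar u\in\mathcal B$, evaluate all coefficients along $(m,\bar u)$. Then $k^0=(0,\sigma,h)$ satisfies the hypotheses of Lemma 3 with $K=K(d,L)$. Also

$$
\|b\|_\beta+\|f\|_\beta\le C(T-t)^{-\gamma/2},\qquad\|b\cdot D\bar u+f\|_\beta\le C(T-t)^{-\gamma}.
$$

Let $\Gamma^m\bar u$ be the solution given by Lemma 3 with source $b\cdot D\bar u+f$ and terminal value $g(\cdot,m_T)$. We have $\|g\|_\beta\le3L$ and $\frac12-\gamma>-\frac\gamma2$. Thus (12) shows that $\Gamma^m\mathcal B\subset\mathcal B$ for small $T$.

*Contraction.* Take a second pair $(m',\bar u')$, mark its coefficients with primes, and put $\chi(q)=\omega_{\bar u'-\bar u}(q)+\|m'_q-m_q\|_*$. At time $q$,

$$
|\sigma'-\sigma|+|h'-h|/\ell\le C\chi(q),\qquad|b'-b|+|f'-f|\le C(T-q)^{-1/2}\chi(q). \tag{14}
$$

The difference $w=\Gamma^{m'}\bar u'-\Gamma^m\bar u$ solves $(\partial_t+\mathcal G_{k^0})w+S=0$ with

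$$
S=(\mathcal G_{k^{0\prime}}-\mathcal G_{k^0})\Gamma^{m'}\bar u'+(b'-b)\cdot D\bar u'+b\cdot D(\bar u'-\bar u)+f'-f.
$$

By (12) and (14), $\|S(q)\|_0\le C(T-q)^{-\vartheta}\chi(q)$. Formula (5) gives the Duhamel representation of $w$, so (13) applies. For small $T$, the map $\Gamma^m$ is therefore a contraction. Its fixed point $u^m$ solves (7), obeys (12), and satisfies

$$
\sup_r\|u^{m'}(r)-u^m(r)\|_0\le C\sup_r\|m_r'-m_r\|_*. \tag{15}
$$

*Uniqueness.* Let $u'$ be any regular solution, with exponent $\kappa$; we may assume $\kappa\ge\gamma$. The same computation gives (13) for $w=u'-u^m$, with $G=0$, with $(1+\kappa)/2$ in place of $\vartheta$, and with $\chi=C'\omega_w$, where $C'$ depends on $u'$. The second line of (13) shows that $w=0$ near $T$. On the remaining interval, the kernel in the first line is $O((q-r)^{-1/2})$. The singular Gronwall lemma then gives $w=0$.

*The linear problem.* Let $Q$ be associated with $(m,u^m)$. The drift satisfies $\|b(r)\|_\beta\le C(s-r)^{-\gamma/2}$ for $r<s$. By (12), the map

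$$
\psi\mapsto Q_{\cdot,s}\phi+\int_\cdot^sQ_{\cdot,r}(b\cdot D\psi)(r)\,dr
$$

has Lipschitz constant $CT^{(1-\gamma)/2}$ for the norm $\sup_t(s-t)^{\gamma/2}\|\psi(t)\|_{1+\beta}$. For small $T$ its fixed point satisfies (12) with $M=C[\phi]$. This proves (ii).

*Continuity.* Estimate (15) and interpolation with (12) prove (iii) for $u^m$, and hence the continuity of $k^m$. Lemma 1(d) gives the continuity of $P^m_{t,s}\phi(x)$. Local interpolation with (12) gives that of its derivatives. ∎

## 4. The dependence on the flow of measures

For $t<T$, introduce the weight

$$
\varpi_t(s)=\Big(\frac{T-t}{s-t}\Big)^\gamma,\qquad t<s\le T,
$$

with $\varpi_t=1$ in Case I. Let $\mathscr R_t$ be the Banach space of families $\rho=(\rho_s)_{t<s\le T}$ of linear functionals on $\mathcal T$ such that $\rho_s(\phi)$ is continuous in $(s,\phi)$ and

$$
\|\rho\|_{(t)}=\sup_s\|\rho_s\|_*/\varpi_t(s)<\infty.
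$$

It contains $m'-m$ for all $m,m'\in\mathcal M$.

Let $t_j\to t$, $\rho^j\in\mathscr R_{t_j}$ and $\rho\in\mathscr R_t$. We write $\rho^j\rightharpoonup\rho$ if the norms $\|\rho^j\|_{(t_j)}$ are bounded and $\rho^j_{s_j}(\phi_j)\to\rho_s(\phi)$ whenever $t_j<s_j\to s$, $t<s$, and $\phi_j\to\phi$ in $\mathcal T$.

**Proposition 2.** *After decreasing $T_0$, the following holds for $T\le T_0$. For each $\pi=(t,x,\mu,m,m')$ with $t<T$, there are linear maps $A_\pi:\mathscr R_t\to\mathscr R_t$ and $B_\pi:\mathscr R_t\to\mathbb R$, with $\|A_\pi\|\le\frac12$ and $\|B_\pi\|\le C$, such that*

$$
\mu P^{m'}_{t,\cdot}-\mu P^m_{t,\cdot}=A_\pi(m'-m),\qquad u^{m'}(t,x)-u^m(t,x)=B_\pi(m'-m). \tag{16}
$$

*If $\pi_j\to\pi$ and $\rho^j\rightharpoonup\rho$, then $A_{\pi_j}\rho^j\rightharpoonup A_\pi\rho$ and $B_{\pi_j}\rho^j\to B_\pi\rho$.*

*Proof.* Given two arguments of $\Sigma$ at the same time $r$, let $\bar\Sigma_x,\bar\Sigma_y,\bar\Sigma_z,\bar\Sigma_\mu$ be the averages of $\partial_x\Sigma,\partial_y\Sigma,\partial_z\Sigma,\frac{\delta\Sigma}{\delta\mu}$ over the segment joining them. Then

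$$
\Delta\Sigma=\bar\Sigma_x\Delta x+\bar\Sigma_y\Delta y+\bar\Sigma_z\Delta z+\langle m'_r-m_r,\bar\Sigma_\mu\rangle. \tag{17}
$$

In Case II we use this only with $\Delta x=0$, and the first term is absent. The function $\bar\Sigma_\mu\in\mathcal T$ depends continuously on the two arguments, and $[\bar\Sigma_\mu]\le C$.

*Case I.* Take the averages between $(m,\Theta)$ and $(m',\Theta')$, where $\Theta=\Theta^{t,\xi,m}$, $\Theta'=\Theta^{t,\xi,m'}$ and $\xi\in\mathbb R^d$. For $\rho\in\mathscr R_t$, let $\dot\Theta^\xi$ solve the linear system (9) with $x_0=0$ and coefficients

$$
\bar\Sigma_x\dot X+\bar\Sigma_y\dot Y+\bar\Sigma_z\dot Z+\rho_r(\bar\Sigma_\mu).
$$

The running coefficients are multiplied by $1_{r>t}$, and $r=T$ in the terminal condition. Define

$$
B_\pi\rho=\dot Y_0^x,\qquad(A_\pi\rho)_s(\phi)=\int\mathbb E\Big[\dot X_s^\xi\cdot\int_0^1D\phi\big(X_s+\lambda(X'_s-X_s)\big)d\lambda\Big]\mu(d\xi).
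$$

Lemma 2 gives $\|\dot\Theta^\xi\|_{\mathcal S^2}\le C\|\rho\|_{(t)}$. The forward equation then gives $\|\dot X^\xi\|_{\mathcal S^2}\le C\sqrt T\|\rho\|_{(t)}$. This proves the norm bounds.

For $\rho=m'-m$, identity (17) and uniqueness give $\dot\Theta=\Theta'-\Theta$, which is (16).

If $\pi_j\to\pi$, $\xi_j\to\xi$ and $\rho^j\rightharpoonup\rho$, the terms $\rho^j_r(\bar\Sigma^j_\mu)$ are bounded and converge in measure. Principle (S) gives the continuity assertion. With constant sequences $\pi_j,\rho^j$, it also shows that $A_\pi\rho\in\mathscr R_t$.

*Case II.* Write $u=u^m$, $u'=u^{m'}$, $k^m=(b,\sigma,h)$ and $k^{m'}=(b',\sigma',h')$. Let $Q$ be the kernels of $(0,\sigma,h)$. At each point $(q,\xi)$, take the averages between the arguments belonging to $(m,u)$ and to $(m',u')$. For a function $w$ and $\rho\in\mathscr R_t$, put

$$
\dot\Sigma=\bar\Sigma_yw+\bar\Sigma_z\dot z+\rho_q(\bar\Sigma_\mu),\qquad\dot z=\sigma^\top Dw+\dot\sigma^\top Du'.
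$$

This is not circular, because $\sigma$ does not depend on $z$. Define

$$
\begin{aligned}
\dot{\mathcal L}_q\phi(\xi)={}&\dot b\cdot D\phi+\tfrac12\dot\sigma(\sigma+\sigma')^\top\!:D^2\phi\\
&+\int_E\int_0^1\dot h\cdot\big(D\phi(\xi+h+\lambda(h'-h))-D\phi(\xi)\big)\,d\lambda\,d\nu.
\end{aligned}
$$

These expressions are linear in $(w,\rho)$. For $(w,\rho)=(u'-u,m'-m)$, identity (17) gives $\dot{\mathcal L}=\mathcal L^{m'}-\mathcal L^m$ and $\dot f=f'-f$.

The dotted coefficients obey the bounds (14) with $\chi(q)=\omega_w(q)+\|\rho_q\|_*$. Hence, by (8),

$$
\begin{aligned}
\|b\cdot Dw+\dot{\mathcal L}_qu'+\dot f\|_0&\le C(T-q)^{-\vartheta}\chi(q),\\
\|\dot{\mathcal L}_qP^{m'}_{q,s}\phi\|_0&\le C(s-q)^{-\vartheta}\chi(q)[\phi].
\end{aligned}\tag{18}
$$

Consider, for $t<r<T$, the linear equation

$$
w(r)=Q_{r,T}\,\rho_T(\bar g_\mu)+\int_r^TQ_{r,q}\big(b\cdot Dw+\dot{\mathcal L}_qu'+\dot f\big)\,dq. \tag{19}
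$$

We solve it among functions with $w,Dw$ continuous, using the norm $\sup_r\omega_w(r)/\varpi_t(r)$. The weight $\varpi_t$ is decreasing and $\varpi_t(T)=1$. By (13) and (18), the right side of (19) is a $\frac12$-contraction in $w$ for small $T$. Its fixed point is linear in $\rho$ and satisfies

$$
\chi(q)\le C\varpi_t(q)\|\rho\|_{(t)}.
$$

Let $B_\pi\rho$ be the right side of (19) at time $t$ and point $x$, and let

$$
(A_\pi\rho)_s(\phi)=\int_t^s\big\langle\mu P^m_{t,q},\dot{\mathcal L}_qP^{m'}_{q,s}\phi\big\rangle\,dq.
$$

The Beta integral

$$
\int_t^s(s-q)^{-\vartheta}\varpi_t(q)\,dq=C(s-t)^{1-\vartheta}\varpi_t(s)
$$

and (18) give $\|B_\pi\|\le C$ and $\|A_\pi\|\le CT^{1-\vartheta}\le\frac12$.

For $\rho=m'-m$, formula (5) shows that $u'-u$ satisfies (19), also at $r=t$. This is the second identity in (16). The first is (5) applied to the flow $\mu P^m_{t,\cdot}$ and the function $P^{m'}_{\cdot,s}\phi$.

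It remains to prove continuity. By Lemma 1(d), $Q_{r,q}S(\xi)$ is continuous in $(m,r,q,S,\xi)$ for bounded, locally uniform convergence of $S$. By (11) and interpolation, so is its gradient for $r<q$.

The bounds on the time integrands above are products of endpoint singularities of order less than one. They are uniformly integrable when the endpoints converge to distinct limits. By induction and Vitali's theorem, each Picard iterate of (19) converges, with its gradient, locally uniformly on $(t,T)\times\mathbb R^d$ as $\pi_j\to\pi$ and $\rho^j\rightharpoonup\rho$. The iteration converges geometrically, uniformly in $j$, so the same holds for $w$.

A last application of Vitali's theorem gives the assertions for $A$ and $B$, including $A_\pi\rho\in\mathscr R_t$. ∎

**Proposition 3.** *Let $T\le T_0$. For each $(t,\mu)\in[0,T]\times\mathcal P_2$, the map $\Phi(m)=(\mu P^m_{t,s\vee t})_{s\le T}$ has a unique fixed point $m^{t,\mu}\in\mathcal M$. It is continuous in $(t,\mu)$.*

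*Proof.* For $t=T$ the fixed point is the constant flow. For $t<T$, (16) shows that $\Phi$ is a $\frac12$-contraction for $\|\cdot\|_{(t)}$. This gives uniqueness.

Let $R=2\|\Phi(\delta_0)-\delta_0\|_{(t)}$, which is bounded for $\mu$ in a compact set. The ball $\{\|m-\delta_0\|_{(t)}\le R\}$ is invariant and contains every fixed point. On this ball the coefficients $k^m$ satisfy (3) on $[t,T)$ with a common $K$. In Case II they are bounded, and in Case I this follows from (8) and the second identity in (16).

By Lemma 1(a), $\Phi$ maps the ball into a compact subset of $\mathcal M$. Any limit point of the iterates $\Phi^j(\delta_0)$ is then a fixed point.

If $(t_j,\mu_j)\to(t,\mu)$, the fixed points stay in a compact set for the same reason. By Proposition 1(iii) and Lemma 1(b), every limit point equals $m^{t,\mu}$. ∎

## 5. The derivatives of the decoupling field

For $T\le T_0$, define

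$$
V(t,x,\mu)=u^{m^{t,\mu}}(t,x). \tag{20}
$$

In Case I this is the decoupling field of the McKean–Vlasov FBSDE considered in [15]. Indeed, if $m=m^{t,\mu}$ and $\xi\sim\mu$ is independent of the noise, then $X_s^{t,\xi,m}$ has law $m_s$.

By (16), the restrictions of $u^m$ and $P^m$ to $[s,T]$ depend only on the restriction of $m$. Uniqueness in Proposition 3 therefore gives

$$
V(s,x,m_s^{t,\mu})=u^{m^{t,\mu}}(s,x),\qquad t\le s\le T. \tag{21}
$$

By Propositions 1 and 3, $V$ is continuous. The derivatives $\partial_xV$ and $\partial_x^2V$ are continuous for $t<T$ and satisfy (8).

**Proposition 4.** *For $t<T$ there is a function $\mathcal K(t,x,\mu,\mu',v)$ such that*

$$
V(t,x,\mu')-V(t,x,\mu)=\langle\mu'-\mu,\mathcal K(t,x,\mu,\mu',\cdot)\rangle. \tag{22}
$$

*The functions $\mathcal K,\partial_v\mathcal K,\partial_v^2\mathcal K$ are continuous in all variables, and*

$$
|\partial_v\mathcal K|+|\partial^2_v\mathcal K|\le C(T-t)^{-\gamma}.
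$$

*Moreover, $\mathcal K(t,x,\mu,\mu,v)$ is a linear derivative of $V(t,x,\cdot)$.*

*Proof.* Let $m=m^{t,\mu}$, $m'=m^{t,\mu'}$ and $\pi=(t,x,\mu,m,m')$. Put

$$
\Lambda_\pi=B_\pi(I-A_\pi)^{-1}=\sum_{i\ge0}B_\pi A_\pi^i.
$$

The series converges uniformly in $\pi$. Hence $\|\Lambda_\pi\|\le C$, and $\Lambda$ has the continuity property of $B$. Define

$$
\rho^v_s(\phi)=P^{m'}_{t,s}\phi(v)-P^{m'}_{t,s}\phi(0),\qquad\mathcal K(t,x,\mu,\mu',v)=\Lambda_\pi\rho^v.
$$

By Proposition 1, $\rho^v\in\mathscr R_t$ and $\|\rho^v\|_{(t)}\le C(1+|v|)$.

The families obtained by differentiating $P^{m'}_{t,s}\phi(v)$ once or twice in $v$ also belong to $\mathscr R_t$. Their norms are at most $C(T-t)^{-\gamma}$, because

$$
(s-t)^{-\gamma}=(T-t)^{-\gamma}\varpi_t(s).
$$

By Proposition 1(iii), all these families are $\rightharpoonup$-continuous in $(t,m',v)$. The derivative families are also the $\rightharpoonup$-limits of the corresponding difference quotients. Applying $\Lambda_\pi$, and using Proposition 3, gives the regularity of $\mathcal K$ and the bounds.

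The fixed point equations and (16) give

$$
m'-m=(\mu'-\mu)P^{m'}_{t,\cdot}+A_\pi(m'-m).
$$

Therefore

$$
V(t,x,\mu')-V(t,x,\mu)=B_\pi(m'-m)=\Lambda_\pi\int\rho^v\,(\mu'-\mu)(dv).
$$

For fixed $\pi$, the map $\Lambda_\pi$ commutes with integration against finitely supported measures. By $W_2$-approximation and $\rightharpoonup$-continuity, it commutes with integration against $\mu$ and $\mu'$. This proves (22).

Finally, let $\mu_\lambda=\mu+\lambda(\mu'-\mu)$. By (22), the map $\lambda\mapsto V(t,x,\mu_\lambda)$ has the continuous derivative $\langle\mu'-\mu,\mathcal K(t,x,\mu_\lambda,\mu_\lambda,\cdot)\rangle$. This gives (2). ∎

## 6. The integral master equation

**Definition 1.** A *classical solution* of (1) is a continuous function $V$ on $[0,T]\times\mathbb R^d\times\mathcal P_2$ with $V(T)=g$, whose derivatives

$$
\partial_tV,\quad\partial_xV,\quad\partial_x^2V,\quad\frac{\delta V}{\delta\mu},\quad\partial_v\frac{\delta V}{\delta\mu},\quad\partial_v^2\frac{\delta V}{\delta\mu}
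$$

exist, are continuous, and satisfy (1) for $t<T$. We also require the following bounds.

* In Case I, the four derivatives taken in $x$ or $v$ are bounded.
* In Case II, $V$ and $(T-t)^\kappa\partial_x^2V$ are bounded for some $\kappa<1$, and the two derivatives taken in $v$ are bounded on $\{t\le T'\}$ for each $T'<T$.

### 6.1 Small time duration

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T\le T_0$. Then (20) is the unique classical solution of (1), and*

$$
|\partial_xV|+|\partial_x^2V|+\Big|\partial_v\frac{\delta V}{\delta\mu}\Big|+\Big|\partial_v^2\frac{\delta V}{\delta\mu}\Big|\le C(T-t)^{-\gamma}.
$$

*In Case I, all derivatives in Definition 1 are continuous up to $t=T$.*

*Proof. Existence.* Section 5 provides all derivatives except $\partial_tV$, with their bounds. Let $m=m^{t,\mu}$. By (21), (22) and (4),

$$
\begin{aligned}
V(t+\varepsilon,x,\mu)-V(t,x,\mu)={}&u^m(t+\varepsilon,x)-u^m(t,x)\\
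&-\int_t^{t+\varepsilon}\big\langle m_r,\mathcal L^m_r\mathcal K(t+\varepsilon,x,\mu,m_{t+\varepsilon},\cdot)\big\rangle\,dr.
\end{aligned}
$$

Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and use (7). The right derivative of $V$ in time exists and satisfies (1). All other terms of (1) are continuous, so $V$ is $C^1$ in time and solves (1). In Case I these terms are continuous up to $T$.

*Uniqueness.* Let $V'$ be a classical solution and fix $(t,\mu)$. The coefficient $k[r,\mu',V'(r,\cdot,\mu')](x)$ is continuous in $(r,x,\mu')$ and satisfies (3). Let $n$ be a flow from $(t,\mu)$ for this coefficient, as given by Lemma 1(a). Put $u'(s,x)=V'(s,x,n_s)$.

By (2) and (4),

$$
\partial_su'=\partial_tV'(s,x,n_s)+\Big\langle n_s,\mathcal L[s,n_s,u'(s)]\frac{\delta V'}{\delta\mu}(s,x,n_s,\cdot)\Big\rangle.
$$

Thus $u'$ is a regular solution of (7) on $[t,T]$ with $m=n$. This step does not use the smallness of $T$.

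Proposition 1(i) gives $u'=u^n$. Hence $n$ is the $k^n$-flow from $(t,\mu)$, and Proposition 3 gives $n=m^{t,\mu}$. Therefore $V'(t,x,\mu)=V(t,x,\mu)$. ∎

### 6.2 Arbitrary time duration

**Assumption 3.**

1. The coefficients $\sigma=\sigma(t,x)$ and $h=h(t,x,\theta)$ do not depend on $(\mu,y)$, and $b,f$ have the form (6).
2. The function $H$ is $C^1$ and convex in $z$, and $\sigma$ and $\partial_zH$ are bounded.
3. The functions $b_0$, $\sigma$, $h/\ell$, $F$, $g$, $\partial_zH$ and $H-z\cdot\partial_zH$ satisfy the conditions of Assumptions 1 and 2, all in the same case.
4. For $G=g$ and $G=F(t,\cdot,\cdot)$, we have $\langle\mu-\mu',G(\cdot,\mu)-G(\cdot,\mu')\rangle\le0$.

Item 4 is the Lasry–Lions condition, with the sign appropriate to rewards. The Hamiltonian $H=\sqrt{1+|z|^2}$ is admissible. Assumption 3 implies Assumptions 1 and 2.

**Theorem 2.** *Under Assumption 3, in either case, (1) has a unique classical solution for every $T>0$.*

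*Proof.* Constants may now depend on all the data and on $T$. We first show that every classical solution on an interval $[t_0,T]$ satisfies

$$
[V(t,\cdot,\mu)]\le C,\qquad|V(t,x,\mu)-V(t,x,\mu')|\le C\|\mu-\mu'\|_*, \tag{23}
$$

with $C$ independent of $t_0$.

As in the uniqueness proof above, there is a flow $m$ from $(t,\mu)$, with generator $\mathcal L_r=\mathcal L[r,m_r,u(r)]$, such that $u(r)=V(r,\cdot,m_r)$ is a regular solution of (7). By (6), this equation reads

$$
\partial_ru+\mathcal G_{(b_0,\sigma,h)}u+H(r,x,\sigma^\top Du)+F(r,x,m_r)=0. \tag{24}
$$

**Step 1: bounds in space.** In Case I, let $X$ be the jump diffusion with coefficients $(b_0,\sigma,h)$. Then $u(\cdot,X)$ solves a BSDE with driver $H+F$ and $Z=\sigma^\top Du(\cdot,X)$. The driver is Lipschitz in $z$, and $|\partial_xH|\le C(1+|z|)$. Compare two starting points using the standard $L^2$ estimate for BSDEs. Since $\sigma$ is bounded, this gives

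$$
\|Du(r)\|_0^2\le C+C\int_r^T\|Du(q)\|_0^2\,dq.
$$

Thus $\|Du(r)\|_0\le C$.

In Case II, Duhamel's formula with the kernels of $(0,\sigma,h)$ and (11) give

$$
\|u(r)\|_1\le C(T-r)^{-1/2}+C\int_r^T(q-r)^{-1/2}\big(1+\|u(q)\|_1\big)\,dq.
$$

The singular Gronwall lemma yields $\|u(r)\|_1\le C(T-r)^{-1/2}$. Inserting this bound in Duhamel's formula gives $\|u(r)\|_\alpha\le C$.

Now divide $[t,T]$ into short intervals, and apply Proposition 1 on each, with the value of $u$ at the right endpoint as terminal datum. The bounds just proved control the admissible length, and hence the number of intervals. In Case I, recall that this length involves only first derivatives.

Backward induction gives $[u(r)]\le C$. By composition, it also gives kernels $P_{r,s}$ for $\mathcal L$ with

$$
m_s=\mu P_{t,s},\qquad[P_{r,s}\phi]\le C[\phi]. \tag{25}
$$

The function $P_{\cdot,s}\phi$ is regular on each subinterval, so (5) applies to it.

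**Step 2: an entropy estimate.** Let $(m',u',\mathcal L',P')$ correspond to $\mu'$. Put $z=\sigma^\top Du$ and $a=\partial_zH(r,x,z)$, and define $z',a'$ likewise. Set

$$
\eta=\|\mu-\mu'\|_*,\qquad\bar m_s=\mu P'_{t,s},\qquad J=\int_t^T\langle m_r,|a-a'|^2\rangle\,dr.
$$

By (25), $\|\bar m_s-m'_s\|_*\le C\eta$. We claim that

$$
|\langle m_s-\bar m_s,\phi\rangle|\le\sqrt J\,\|\phi\|_0,\qquad\phi\in C_b. \tag{26}
$$

This is an analytic form of the Girsanov–Pinsker bound, familiar from the weak formulation of mean-field games [5].

It suffices to take $\phi\in C_b^\infty$ with $|\phi|\le1$. For $\lambda>0$, let $\psi(r)=\log P'_{r,s}e^{\lambda\phi}$. The inequality $\log y\le y-1$, used in the jump term, gives $(\partial_r+\mathcal L')\psi\le-\frac12|\sigma^\top D\psi|^2$. Since $(\mathcal L-\mathcal L')\psi=(a-a')\cdot\sigma^\top D\psi$, it follows that

$$
(\partial_r+\mathcal L)\psi\le\tfrac12|a-a'|^2.
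$$

By (5), Jensen's inequality and Hoeffding's lemma,

$$
\lambda\langle m_s,\phi\rangle\le\log\langle\bar m_s,e^{\lambda\phi}\rangle+\tfrac12J\le\lambda\langle\bar m_s,\phi\rangle+\tfrac12\lambda^2+\tfrac12J.
$$

Optimizing in $\lambda$, and replacing $\phi$ by $-\phi$, proves (26).

**Step 3: monotonicity.** We use the duality argument of [13], comparing $m$ with $\bar m$. Let $w=u-u'$, $\Delta F=F(m)-F(m')$ and $\Delta g=g(m_T)-g(m_T')$. By (24),

$$
(\partial_r+\mathcal L)w=R-\Delta F,\qquad(\partial_r+\mathcal L')w=-R'-\Delta F, \tag{27}
$$

where

$$
R=H(z')-H(z)-a\cdot(z'-z),\qquad R'=H(z)-H(z')-a'\cdot(z-z').
$$

Since $H$ is convex with Lipschitz gradient, $R'\ge0$ and $R\ge C^{-1}|a-a'|^2$.

Integrate the two equations in (27) against $m$ and $\bar m$ respectively, and subtract. Both flows start from $\mu$, so

$$
C^{-1}J\le\langle m_T-\bar m_T,\Delta g\rangle+\int_t^T\langle m_r-\bar m_r,\Delta F\rangle\,dr.
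$$

Write $\Delta F=(F(m)-F(\bar m))+(F(\bar m)-F(m'))$. The first part contributes a nonpositive term, by monotonicity. The second has supremum norm at most $C\eta$. Treat $\Delta g$ in the same way. Then (26) gives $J\le C\eta\sqrt J$, that is, $\sqrt J\le C\eta$.

Next, $\|m_s-\bar m_s\|_*\le C\sqrt J$. In Case II this follows from (26). In Case I it follows from (25) and the identity

$$
\langle m_s-\bar m_s,\phi\rangle=\int_t^s\langle m_r,(a-a')\cdot\sigma^\top DP'_{r,s}\phi\rangle\,dr.
$$

Thus $\|m_s-m'_s\|_*\le C\eta$, and so $|\Delta F|+|\Delta g|\le C\eta$. Integrating the first equation of (27) against $\delta_xP_{t,\cdot}$ gives $w(t,x)\le C\eta$. Exchanging $\mu$ and $\mu'$ completes the proof of (23).

**Step 4: continuation.** Normalize $\frac{\delta V}{\delta\mu}$ to vanish at $v=0$. Apply (23) to the measures $\mu+\varepsilon(\mu_i-\mu)$, $i=1,2$, and let $\varepsilon\downarrow0$. This gives

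$$
\Big|\Big\langle\mu_1-\mu_2,\frac{\delta V}{\delta\mu}(t,x,\mu,\cdot)\Big\rangle\Big|\le C\|\mu_1-\mu_2\|_*.
$$

Take pairs of Dirac masses. In Case I, take also the pair $\frac12(\delta_{v+e}+\delta_{v-e})$ and $\delta_v$, whose distance is at most $|e|^2/2$. We obtain $[\frac{\delta V}{\delta\mu}(t,x,\mu,\cdot)]\le C$.

Hence each $V(t,\cdot,\cdot)$ is an admissible terminal datum for Theorem 1, with a constant independent of $t$ and $t_0$. Let $\tau\le T_0$ be the corresponding existence time. Theorem 1 gives a solution on $[(T-\tau)^+,T]$.

Suppose that $V$ exists on $[t_0,T]$ with $0<t_0\le T-\tau$. Solve (1) on $[(t_0-\tau/2)^+,t_0+\tau/2]$ with terminal datum $V(t_0+\tau/2)$. By Theorem 1 the two solutions agree on the overlap, so together they form a classical solution. After finitely many steps we reach time $0$. Uniqueness follows by applying Theorem 1 on successive intervals of length $\tau$. ∎

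### 6.3 Sharpness of the regularity assumptions

If $b,\sigma,h,f$ vanish, then $V=g$. So the two derivatives in $x$ and $v$ required in Case I cannot be dropped without some nondegeneracy. The next result shows that Case II does not extend to $\alpha=0$.

**Theorem 3.** *Let $d=1$, $b=f=h=0$, and*

$$
\sigma(y)=\sqrt{2-\cos(50\pi y)},\qquad g(\mu)=\int\sin(v^2)\,\mu(dv).
$$

*Then Assumption 1 holds, and the bounds of Case II hold with $\alpha=0$. For every $T>0$, equation (1) has no classical solution in the sense of Definition 1, Case II.*

*Proof.* The assumptions are immediate. Suppose that $V$ is a classical solution.

As in the uniqueness proof of Theorem 1, there is a flow $n$ from $(t,\mu)$ such that $u(s,x)=V(s,x,n_s)$ is a regular solution of $\partial_su+\frac12\sigma(u)^2\partial_x^2u=0$. Its terminal value is the constant $y=g(n_T)$. Apply (5) to flows with coefficient $\sigma(u)$ started at Dirac masses. This gives $u\equiv y$.

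Hence $n$ solves a heat equation with constant coefficient. With $G$ a standard Gaussian variable, $y=V(t,0,\mu)$ therefore satisfies

$$
y=\int\mathbb E\sin\big((v+\sigma(y)\sqrt{T-t}\,G)^2\big)\,\mu(dv). \tag{28}
$$

For large $j$, take

$$
v_j=(2\pi j+\pi/2)^{1/2},\qquad T-t=\frac1{2v_j^2},\qquad\mu_\lambda=(1-\lambda)\delta_0+\lambda\delta_{v_j}.
$$

Then (28) becomes $y=(1-\lambda)q_j(y)+\lambda p_j(y)$, where, uniformly in $y$,

$$
q_j(y)\to0,\qquad p_j(y)\to\mathbb E\cos\big(\sqrt2\,\sigma(y)G\big)=e^{-\sigma(y)^2}\ge e^{-3}.
$$

The continuous function $y(\lambda)=V(t,0,\mu_\lambda)$ thus satisfies

$$
\lambda=\Xi_j(y(\lambda)),\qquad\Xi_j(y)=\frac{y-q_j(y)}{p_j(y)-q_j(y)}.
$$

It is injective, and hence strictly monotone. For large $j$ we have $y(0)<\frac1{50}$ and $y(1)>\frac1{25}$, because $e^{-3}>\frac1{25}$. So $y(\cdot)$ is increasing and takes both values $\frac1{50}$ and $\frac1{25}$. Consequently $\Xi_j(\frac1{50})<\Xi_j(\frac1{25})$.

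Now $\Xi_j(y)\to ye^{\sigma(y)^2}$, while $\sigma(\frac1{50})^2=3$ and $\sigma(\frac1{25})^2=1$. In the limit we obtain $e^3/50\le e/25$, that is, $e^2\le2$. This is a contradiction. ∎
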